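# DISTRIBUTED MIRROR DESCENT FOR $AXB=C$ WITH THE BREGMAN DIVERGENCE REVERSED

Claude

*Autonomous unpublished manuscript*

The distributed stochastic mirror-descent algorithm of Wang and Cheng for $AXB=C$ is stated with the unknown in the second argument of the Bregman divergence, which reverses the usual order. We ask whether this reversed algorithm converges. We assume compact convex local constraints, a strongly convex mirror map $\phi$, a saddle point and summable noise variances, and study the form $\gamma\nabla^2\phi(X)+\nabla^3\phi(X)[X-X^*]$. If it is positive semidefinite for $\gamma=1$, as for the Kullback–Leibler divergence, the averages converge at rate $O(1/K)$ in expectation under an explicit stepsize rule. If it is positive definite for $\gamma=2$ and the constraint sets lie inside the domain of $\phi$, the rate holds with high probability for small enough steps. This covers the Itakura–Saito divergence, whose subproblems are nonconvex. The constant 2 cannot be increased: for every $\beta$-divergence with $\beta<0$, the algorithm fails on two-agent problems however small the steps are.

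*Keywords:* distributed computation of matrix equation, right Bregman proximal step, primal-dual algorithm, sublinear convergence, non-convergence

*Classification:* 90C25, 68M15, 93A14

## 1. INTRODUCTION

Linear matrix equations whose data are spread over a network can be solved by distributed optimization. Zeng et al. [13] treated $AXB=C$ by substituting $Y=AX$ and running a primal-dual flow. Wang and Cheng [12] added set constraints and gradient noise. Their algorithm, DSMD, uses a Bregman divergence $D$, and they list the Euclidean, Kullback–Leibler and Itakura–Saito divergences as choices.

Read with the definition of $D$ given in [12], the primal step of DSMD penalizes $D(X^{k-1},X)$. Mirror descent penalizes $D(X,X^{k-1})$. The order was probably inherited from [8], where the two arguments have the opposite roles, and the three-point lemma used in [12] belongs to the usual order. The reversed step is nevertheless meaningful. For the Kullback–Leibler divergence it is a multiplicative update of the kind studied by Eggermont [6]. It is therefore natural to ask: *for which mirror maps does DSMD converge in the order in which it is written?*

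The $O(1/K)$ results for Bregman primal-dual methods [5, 7, 8] concern the usual order. Reversed steps, also called right steps, were developed in [4] under convexity assumptions on $D$ that are characterized in [3]. The proximal distances of [1] include the reversed Kullback–Leibler step for minimization. More recently, [9] obtained rates for natural gradient descent under third-order conditions, and [10] studied a right Bregman proximal gradient method. We know of no analysis of an extrapolated primal-dual method with reversed steps.

There is a specific obstacle. A usual step yields a surplus $D(X^k,X^{k-1})$, which pays for the extrapolation. The corresponding surplus of a reversed step can be zero (Kullback–Leibler) or negative (Itakura–Saito). Under the assumptions of Sections 2 and 3, our contributions are the following.

(a) If $D(X^*,\cdot)$ is convex, we prove the $O(1/K)$ rate in expectation. The stepsize rule involves only the norm of the constraint operator, and the solution may lie on the boundary of the domain of $\phi$.

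(b) We show that this convexity is not needed. For constraint sets inside the domain and small enough steps, it suffices that $2\nabla^2\phi+\nabla^3\phi[X-X^*]$ be positive definite, whereas convexity requires the coefficient 1. The rate then holds with high probability. All three divergences of [12] are thus covered.

(c) We prove that no coefficient larger than 2 suffices. Among the $\beta$-divergences with $\beta\le2$, the Itakura–Saito divergence ($\beta=0$) is exactly the last one that always works.

Sections 2 and 3 fix the setting and the algorithm. Section 4 states the results, Section 5 applies them to examples, and Section 6 concludes. The main proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1. Convex analysis

Let $\Omega\subset\mathbb R^{p\times q}$ be open and convex, and let $\phi\in C^3(\Omega)$ be convex. Fix any norm $|\cdot|$ on $\mathbb R^{p\times q}$. For matrices, $\|\cdot\|$ is the Frobenius norm.

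**Definition 1.** The Bregman divergence of $\phi$ is
$$D_\phi(U,X)=\phi(U)-\phi(X)-\langle\nabla\phi(X),U-X\rangle .$$

Its gradient in the second argument is
$$\nabla_XD_\phi(U,X)=\nabla^2\phi(X)(X-U).\tag{1}$$

**Assumption 1.** For $i=1,\dots,n$, the set $\mathcal X_i\subset\overline\Omega$ is compact, convex and meets $\Omega$, and $\phi$ extends continuously to it. Moreover:

(a) $\nabla^2\phi(X)[H,H]\ge|H|^2$ for $X\in\mathcal X_i\cap\Omega$ and $H\in\mathcal X_i-\mathcal X_i$;

(b) for $U\in\mathcal X_i\cap\Omega$, $D_\phi(U,X)\to\infty$ when $X$ tends to a point of $\mathcal X_i\setminus\Omega$.

Part (a) gives $D_\phi(U,X)\ge\frac12|U-X|^2$. Part (b) keeps the iterates in $\Omega$, and is vacuous if $\mathcal X_i\subset\Omega$.

**Definition 2.** Given a point $X^*$ and $\gamma>0$, put
$$T_\gamma(X)[H]=\gamma\nabla^2\phi(X)[H,H]+\nabla^3\phi(X)[H,H,X-X^*].$$

By (1), $T_1$ is the Hessian of $D_\phi(X^*,\cdot)$.

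### 2.2. Graph theory

The agents $1,\dots,n$ are the vertices of a weighted undirected graph with Laplacian $(l_{i,j})$.

**Assumption 2.** This graph is connected.

## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

### 3.1. Problem description

Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. Agent $i$ holds $\mathcal X_i$, a row block $A_{vi}$ of $A$, and matching column blocks $B_{li}$, $C_{li}$ of $B$, $C$. The problem is
$$\min\Big\{\tfrac12\|AXB-C\|^2:\ X\in\textstyle\bigcap_i\mathcal X_i\Big\}.\tag{2}$$

Following [12, 13], agent $i$ keeps estimates $X_i$ of $X$ and $Y_i$ of $AX$. Let $Y_i^{vi}$ be the $i$th row block of $Y_i$. For $z=(X_i,Y_i)_i$ in $\mathcal Z=\prod_i(\mathcal X_i\times\mathbb R^{m\times q})$, put
$$f(z)=\frac12\sum_i\|Y_iB_{li}-C_{li}\|^2,\qquad 
\mathcal Mz=\Big(A_{vi}X_i-Y_i^{vi},\ \sum_jl_{i,j}X_j,\ \sum_jl_{i,j}Y_j\Big)_i .$$
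By Assumption 2, problem (2) is equivalent to
$$\min\{f(z):\ z\in\mathcal Z,\ \mathcal Mz=0\}.\tag{3}$$

**Assumption 3.** Problem (3) has a solution $z^*=(X^*,AX^*)_i$, of value $f^*$, and a multiplier $\Lambda^*$ such that
$$F(z):=f(z)-f^*+\langle\Lambda^*,\mathcal Mz\rangle\ge0\qquad(z\in\mathcal Z).$$

This holds, for instance, if the relative interiors of the $\mathcal X_i$ have a common point. From now on $T_\gamma$ refers to this $X^*$.

Put $\|z\|^2=\sum_i(|X_i|^2+\|Y_i\|^2)$, and let $\kappa$ be the operator norm of $\mathcal M$ from this norm to the Frobenius norm. Let $D$ be the Bregman divergence of $\Phi(z)=\sum_i(\phi(X_i)+\frac12\|Y_i\|^2)$.

### 3.2. Algorithm design

**Algorithm DSMD (reversed order).** Choose $\sigma,\mu>0$, a multiplier $\Lambda^0$, and $z^{-1}=z^0\in\mathcal Z$ with all $X_i^0\in\Omega$. For $k\ge1$, set
$$\Lambda^k=\Lambda^{k-1}+\sigma\mathcal M(2z^{k-1}-z^{k-2}),\tag{4}$$
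$$z^k\in\arg\min_{z\in\mathcal Z}\ \big\{f(z)+\langle\xi^k+\mathcal M^\top\Lambda^k,z\rangle+\mu D(z^{k-1},z)\big\}.\tag{5}$$

Both steps use only neighbour communication. With $\Lambda=(\Lambda_{1i},\Lambda_{2i},\Lambda_{3i})_i$, the $X_i$-part of (5) is
$$X_i^k\in\arg\min_{X\in\mathcal X_i}\Big\{\Big\langle A_{vi}^\top\Lambda_{1i}^k+\sum_jl_{i,j}\Lambda_{2j}^k,\ X\Big\rangle+\mu D_\phi(X_i^{k-1},X)\Big\}.$$

**Assumption 4.** The noise $\xi^k$ acts only on the $Y_i$. Conditionally on the past, it has mean zero and second moment at most $\delta_k^2$, where the constants $\delta_k$ satisfy $\sum_k\delta_k^2<\infty$.

**Remark 3.** These are steps (7)–(13) of [12], with common stepsizes, additive noise and the Euclidean distance for the unconstrained $Y_i$. We read the multipliers in the neighbour sums of [12] as carrying the index $j$. The proofs use only the first-order optimality condition of (5), so any stationary point, chosen measurably, may replace the minimizer.

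## 4. MAIN RESULTS

Define $r^k=\mathcal Mz^k$, $\psi=D(z^*,\cdot)$ and $\Theta^k=\Lambda^{k+1}-\frac\sigma2r^k$, and
$$V_k=\mu\psi(z^k)+\frac1{2\sigma}\|\Theta^k-\Lambda^*\|^2-\frac{3\sigma}8\|r^k\|^2+\frac12F(z^k),$$
$$R(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle+\tfrac12\nabla^2\Phi(b)[a-b,a-b].$$

The next lemma replaces the three-point lemma. It tests (5) both at the solution and at the previous iterate. That device, with the gap $F$ inside the Lyapunov function, was used in the Euclidean case by Banert, Upadhyaya and Giselsson [2] to enlarge stepsizes. Here it supplies the last term of $R$, which raises the admissible coefficient from 1 to 2.

**Lemma 4.** Under Assumptions 1–3, with $d=z^{k+1}-z^k$,
$$V_{k+1}+F(z^{k+1})+\mu R(z^k,z^{k+1})-\frac{3\sigma}4\|\mathcal Md\|^2\le V_k+\langle\xi^{k+1},z^*-z^k\rangle-\frac32\langle\xi^{k+1},d\rangle .\tag{6}$$

For $\nu\in(0,1]$, let
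$$W=\mu D(z^*,z^0)+\frac1\sigma\|\Lambda^0-\Lambda^*\|^2+\frac12F(z^0)+\frac9{2\nu\mu}\sum_{k\ge1}\delta_k^2 .$$
Write $\bar z^K=\frac1K\sum_{k=1}^Kz^k$. Since $|f(z)-f^*|\le F(z)+\|\Lambda^*\|\,\|\mathcal Mz\|$, the bounds below also control the objective.

**Theorem 5.** Let Assumptions 1–4 hold. Suppose that $T_1(X)[H]\ge0$ for all $i$, $X\in\mathcal X_i\cap\Omega$ and $H\in\mathcal X_i-\mathcal X_i$. If $\sigma\kappa^2\le\mu/3$, then, with $\nu=1$, for every $K\ge1$,
$$\mathbb EF(\bar z^K)\le\frac WK,\qquad\mathbb E\|\mathcal M\bar z^K\|\le\frac3K\sqrt{\frac W\sigma}.$$
Almost surely, the distance from $z^k$ to the solution set of (3) tends to zero.

**Theorem 6.** Let Assumptions 1–4 hold, with every $\mathcal X_i\subset\Omega$. Suppose that, for some $\nu\in(0,1]$ and $L\ge0$,
$$T_2(X)[H]\ge2\nu|H|^2,\qquad \big|(\nabla^2\phi(X)-\nabla^2\phi(X'))[H,H]\big|\le L|X-X'|\,|H|^2\tag{7}$$
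for all $i$, $X,X'\in\mathcal X_i$ and $H\in\mathcal X_i-\mathcal X_i$. Let $\epsilon\in(0,1)$ and
$$\sigma\kappa^2\le\frac{\nu\mu}3,\qquad L\kappa\Big(\|\Lambda^*\|+2\sqrt{\sigma W/\epsilon}\Big)\le3\nu\mu.\tag{8}$$
Then, with probability at least $1-\epsilon$, for all $K\ge1$ simultaneously,
$$F(\bar z^K)\le\frac W{\epsilon K},\qquad\|\mathcal M\bar z^K\|\le\frac3K\sqrt{\frac W{\epsilon\sigma}},$$
and the distance from $z^k$ to the solution set tends to zero. Without noise, this holds surely with $\epsilon=1$.

A constant $L$ always exists by compactness. Since $W=O(\mu)$ as $\mu\to\infty$, condition (8) holds for every fixed $\sigma$ and all large $\mu$.

For the converse, take two agents joined by an edge of weight one, $p=q=1$, and
$$A=\begin{bmatrix}0\\1\end{bmatrix},\quad B=\begin{bmatrix}0&1\end{bmatrix},\quad C=\begin{bmatrix}0&0\\0&1-\delta\end{bmatrix},\quad\mathcal X_1=[x_-,x_+],\quad\mathcal X_2=[1-\delta,1].\tag{9}$$
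Agent $i$ holds the $i$th row of $A$ and the $i$th columns of $B$ and $C$. For $x_-<1-\delta\le1<x_+$, the unique solution is $X^*=1-\delta$, with $f^*=0$ and $\Lambda^*=0$.

**Theorem 7.** Let $\beta<0$. There exist $0<x_-<1<x_0<x_+$ and $M,\tau_0>0$ such that $\phi''(x)=Mx^{\beta-2}\ge1$ on $[x_-,x_+]$ and the following holds whenever $\sigma/\mu\le\tau_0$. Run DSMD on (9) without noise, from
$$X_1^0=x_0,\qquad X_2^0=1-\delta,\qquad Y_1^0=Y_2^0=(0,1-\delta)^\top,\qquad\Lambda^0=0.$$

(a) If $\delta=0$, the sequence $X_1^k$ does not converge.

(b) For all sufficiently small $\delta>0$, depending on $\sigma$ and $\mu$, we have $\liminf_Kf(\bar z^K)>f^*$.

This mirror map is strongly convex and has quadratic growth on the constraint sets. These two properties, which are the ones imposed on $D$ in [12], therefore do not make small reversed steps safe.

Moreover, for $\gamma=2-\beta$ we have
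$$T_\gamma(x)[H]=M\gamma X^*x^{\beta-3}H^2,$$
which is positive definite. Every $\gamma>2$ arises in this way. Hence Theorem 6 becomes false if $T_2$ is replaced by $T_\gamma$ for any $\gamma>2$, even with a stronger smallness condition on the steps.

## 5. EXAMPLES

**Kullback–Leibler divergence.** Let $\phi=\sum_jx_j\log x_j$, summed over the entries of $X$. Let the $\mathcal X_i$ be closed convex subsets of the probability simplex, each containing a positive point. Assumption 1 holds for the entrywise $\ell_1$ norm, and
$$T_1(X)[H]=\sum_j\frac{x_j^*h_j^2}{x_j^2}\ge0 .$$
Theorem 5 applies, even if $X^*$ has zero entries. On the whole simplex, the step with linear term $g$ is $x_j^k=x_j^{k-1}/(t+g_j/\mu)$, where $t$ normalizes the sum.

**Logarithmic barriers.** Let $\phi=-\sum_j\log s_j(X)$, where the $s_j$ are affine and their linear parts $s_j'$ have no common kernel. Then
$$T_2(X)[H]=2\sum_j\frac{s_j(X^*)\,s_j'(H)^2}{s_j(X)^3}.$$
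After rescaling $\phi$, Theorem 6 applies to compact convex subsets of $\{X:\ s_j(X)>0\text{ for all }j\}$. The Itakura–Saito divergence is the case $s_j=x_j$. Its scalar form $D_\phi(u,x)$ is concave in $x$ for $x>2u$.

**The $\beta$-divergences.** These have $\phi''(x)=Mx^{\beta-2}$ in each entry. The values $\beta=2,1,0$ give the three divergences of [12].

**Corollary 8.** Let $\beta\le2$. Consider problems satisfying Assumptions 1–3 whose sets $\mathcal X_i$ lie in the open positive orthant. The following are equivalent.

(a) For every such problem, initial point and $\sigma>0$, the noise-free iterates approach the solution set for all sufficiently large $\mu$.

(b) $\beta\ge0$.

*Proof.* We have
$$T_2(X)[H]=M\sum_jx_j^{\beta-3}\big(\beta x_j+(2-\beta)x_j^*\big)h_j^2 .$$
For $0\le\beta\le2$ this is uniformly positive definite on compact subsets of the open orthant, so Theorem 6 applies. For $\beta<0$, apply Theorem 7(a). □

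## 6. CONCLUSION

With suitable stepsizes, DSMD retains the $O(1/K)$ rate in the reversed order for the Euclidean, Kullback–Leibler and Itakura–Saito divergences, the last on sets inside the open orthant. The sufficient condition extends beyond convexity of the subproblems, and its coefficient 2 is optimal.

We have not shown that the condition is necessary for each individual mirror map. In particular, the case $\beta>2$ remains open on sets where (7) fails.

## APPENDIX

### Proof of Lemma 4

Write $a=z^k$, $b=z^{k+1}$, $r=r^k$, $r'=r^{k+1}$ and $\xi=\xi^{k+1}$. By (1), the optimality condition of (5) and the convexity of $f$, every $u\in\mathcal Z$ satisfies
$$f(b)-f(u)+\langle\Lambda^{k+1},\mathcal M(b-u)\rangle\le\mu\nabla^2\Phi(b)[b-a,u-b]+\langle\xi,u-b\rangle.\tag{10}$$
Symmetry of the Hessian and (1) give
$$\nabla^2\Phi(b)[b-a,z^*-b]=\langle\nabla\psi(b),a-b\rangle .$$
Add (10) for $u=z^*$ to one half of (10) for $u=a$. This yields
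$$\begin{aligned}&F(b)+\tfrac12\big(F(b)-F(a)\big)+\tfrac12\langle\Lambda^{k+1}-\Lambda^*,3r'-r\rangle\\
&\qquad\le\mu\big(\psi(a)-\psi(b)-R(a,b)\big)+\langle\xi,z^*-a\rangle-\tfrac32\langle\xi,b-a\rangle.\end{aligned}\tag{11}$$

By (4),
$$\Theta^{k+1}-\Theta^k=\tfrac\sigma2(3r'-r),\qquad\tfrac12(\Theta^{k+1}+\Theta^k)=\Lambda^{k+1}+\tfrac{3\sigma}4(r'-r).$$
Since $3r'-r=(r'+r)+2(r'-r)$, it follows that
$$\begin{aligned}\tfrac12\langle\Lambda^{k+1}-\Lambda^*,3r'-r\rangle={}&\frac{\|\Theta^{k+1}-\Lambda^*\|^2-\|\Theta^k-\Lambda^*\|^2}{2\sigma}\\&-\frac{3\sigma}8\big(\|r'\|^2-\|r\|^2\big)-\frac{3\sigma}4\|r'-r\|^2 .\end{aligned}$$
Substituting this in (11) proves (6). □

### Proof of Theorems 5 and 6

Put $\Gamma^k=\Lambda^{k+1}-\sigma r^k$. By (4),
$$\Gamma^0=\Lambda^0,\qquad\Gamma^{k+1}=\Gamma^k+\sigma r^{k+1}.\tag{12}$$

**Lemma 9.** If $\sigma\kappa^2\le\mu/3$, then $V_k\ge\frac34\mu\psi(z^k)\ge0$, and both $\Lambda^{k+1}$ and $\Gamma^k$ lie within $2\sqrt{\sigma V_k}$ of $\Lambda^*$. Also
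$$V_0\le\mu\psi(z^0)+\sigma^{-1}\|\Lambda^0-\Lambda^*\|^2+\tfrac12F(z^0).$$

*Proof.* We have $\sigma\|r^k\|^2\le2\sigma\kappa^2\psi(z^k)\le\frac23\mu\psi(z^k)$. Therefore
$$V_k\ge\tfrac34\mu\psi(z^k)+\tfrac1{2\sigma}\|\Theta^k-\Lambda^*\|^2 .$$
The two multipliers are $\Theta^k\pm\frac\sigma2r^k$, and
$$\|\Theta^k\pm\tfrac\sigma2r^k-\Lambda^*\|^2\le2\|\Theta^k-\Lambda^*\|^2+\tfrac13\sigma\mu\psi(z^k)\le4\sigma V_k .$$
The last claim follows from $\Theta^0=\Lambda^0+\frac\sigma2r^0$ and $\|s+t\|^2\le2\|s\|^2+2\|t\|^2$. □

**Lemma 10.** The inequality
$$R(z^k,z^{k+1})\ge\tfrac\nu2\|z^{k+1}-z^k\|^2\tag{13}$$
always holds in the setting of Theorem 5. In the setting of Theorem 6, it holds whenever $V_k\le W/\epsilon$.

*Proof.* The function $R$ is a sum over blocks. A $Y$-block contributes $\|Y_i^{k+1}-Y_i^k\|^2$. For an $X$-block, put $X=X_i^{k+1}$ and $H=X_i^k-X$. By Taylor's formula, its contribution is
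$$\int_0^1(1-t)\Big(T_1(X+tH)[H]+\nabla^2\phi(X)[H,H]\Big)\,dt.\tag{14}$$
If $T_1\ge0$, this is at least $\frac12|H|^2$.

Under (7), the integral (14) is at least
$$\int_0^1(1-t)(2\nu-Lt|H|)\,|H|^2\,dt=\Big(\nu-\frac{L|H|}6\Big)|H|^2 .$$
Apply (10) with $u$ obtained from $z^{k+1}$ by replacing $X_i^{k+1}$ with $X_i^k$. Neither $f$ nor the noise involves $X_i$, so $\mu|H|^2\le\kappa\|\Lambda^{k+1}\|\,|H|$. If $V_k\le W/\epsilon$, then Lemma 9 and (8) give $L|H|\le3\nu$. This proves (13). □

Whenever (13) holds, combine (6) with $\frac34\sigma\kappa^2\le\frac14\nu\mu$ and
$$\tfrac32|\langle\xi,d\rangle|\le\frac{\nu\mu}8\|d\|^2+\frac9{2\nu\mu}\|\xi\|^2 .$$
We obtain
$$V_{k+1}+F(z^{k+1})+\frac{\nu\mu}8\|z^{k+1}-z^k\|^2\le V_k+\langle\xi^{k+1},z^*-z^k\rangle+\frac9{2\nu\mu}\|\xi^{k+1}\|^2.\tag{15}$$

Define
$$N_k=V_k+\sum_{j=1}^k\Big(F(z^j)+\frac{\nu\mu}8\|z^j-z^{j-1}\|^2\Big)+\frac9{2\nu\mu}\sum_{j>k}\delta_j^2 .$$
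By Lemma 9, $N_k\ge0$ and $N_0\le W$. Convexity of $F$, together with (12) and Lemma 9, gives
$$F(\bar z^K)\le\frac{N_K}K,\qquad\|\mathcal M\bar z^K\|=\frac{\|\Gamma^K-\Lambda^0\|}{\sigma K}\le\frac{2\sqrt{N_K}+\sqrt W}{K\sqrt\sigma}.\tag{16}$$

*Rate in Theorem 5.* Here (15) holds at every step, so $N_k$ is a nonnegative supermartingale. Integrability follows inductively from (15), because $\|z^k-z^*\|^2\le\frac8{3\mu}V_k$. Taking expectations in (16) proves the two bounds. In addition, $\sup_kN_k<\infty$ almost surely.

*Rate in Theorem 6.* Stop $N_k$ at the first time it exceeds $W/\epsilon$. By Lemma 10 and (15), the stopped process is a nonnegative supermartingale. By the maximal inequality, it exceeds $W/\epsilon$ with probability at most $\epsilon$. Outside that event, $N_k\le W/\epsilon$ for all $k$, and (16) proves the two bounds. Without noise, (15) gives $N_k\le W$ by induction.

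*The iterates.* Suppose that $\sup_kN_k<\infty$. Then $z^k$ and $\Gamma^k$ are bounded, $F(z^k)\to0$, and $z^{k+1}-z^k\to0$. For fixed $J$, (12) gives
$$\Gamma^{k+J}-\Gamma^k=\sigma Jr^k+o(1)\qquad(k\to\infty).$$
Thus $\limsup_k\|r^k\|\le2\sup_k\|\Gamma^k\|/(\sigma J)$ for every $J$. Hence $r^k\to0$ and $f(z^k)\to f^*$. Every cluster point of the bounded sequence $z^k$ therefore solves (3). □

### Proof of Theorem 7

The proof uses the classical method of averaging [11]. For small steps the iterates follow a conservative oscillator, and the discretization adds energy to its large orbits.

In this proof, $h=\phi''$ and $\psi(x)=D_\phi(1,x)=\int_1^xh(t)(t-1)\,dt$. Put
$$J(E)=\int_0^\infty\Big(2+(x-1)\frac{h'(x)}{h(x)}\Big)\big(E-\psi(x)\big)_+^{1/2}\,dx .$$

**Lemma 11.** If $\beta<0$, then $E_\infty=\lim_{x\to\infty}\psi(x)$ is finite, and $J(E)<0$ for all $E<E_\infty$ sufficiently close to $E_\infty$.

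*Proof.* Scaling does not affect the claim, so let $M=1$. Put $\alpha=-\beta$ and $s=\alpha/(\alpha+1)$. Integration gives
$$E_\infty-\psi(x)=\frac{x^{-\alpha-1}(x-s)}{\alpha}.$$
The first factor in $J$ equals $(2+\alpha)/x-\alpha$. Let $w=(E_\infty-\psi)^{1/2}$ on $(s,\infty)$. Monotone convergence, applied to the positive and negative parts, gives
$$\lim_{E\uparrow E_\infty}J(E)=\int_s^\infty\Big(\frac{2+\alpha}x-\alpha\Big)w(x)\,dx .$$
The positive part is finite. If $\alpha\le2$, then $w$ is not integrable, and the limit is $-\infty$.

If $\alpha>2$, integrate the identity
$$\frac d{dx}\Big[x^{-(\alpha+1)/2}(x-s)^{3/2}\Big]=\frac{\sqrt\alpha}2\Big(\frac\alpha x-(\alpha-2)\Big)w(x)$$
over $(s,\infty)$. The boundary terms vanish, so $\int w/x=\frac{\alpha-2}\alpha\int w$. The limit is then $-\frac4\alpha\int w<0$. □

Choose $0<E_0<E_1<E_\infty$ with $J<0$ on $[E_0,E_1]$. Since $\psi(0+)=\infty$, the set $\{\psi\le E_1\}$ lies in the interior of some interval $[x_-,x_+]\subset(0,\infty)$. Rescale $M$, $E_0$ and $E_1$ together so that $1\le h\le\bar h$ on this interval. Let $x_0>1$ solve $\psi(x_0)=E_0$.

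**Step 1: reduction.** Put
$$\eta=\sqrt{2\sigma/\mu},\qquad x_k=X_1^k,\qquad v_k=X_2^k,\qquad e_k=x_k-v_k,\qquad\lambda_k=\frac{\Lambda_{21}^k-\Lambda_{22}^k}{\mu\eta}.$$
Define $y_k=\lambda_{k+1}-\eta e_k$. Then $y_0=0$, and (4)–(5) give
$$\lambda_{k+1}=y_k+\eta e_k,\qquad y_{k+1}=y_k+\eta e_{k+1},\tag{17}$$
$$\big(h(x_k)(x_k-x_{k-1})+\eta\lambda_k\big)(t-x_k)\ge0\qquad(t\in[x_-,x_+]),\tag{18}$$
$$\big(h(v_k)(v_k-v_{k-1})-\eta\lambda_k+\Lambda_{12}^k/\mu\big)(t-v_k)\ge0\qquad(t\in[1-\delta,1]).\tag{19}$$
Assume that $\eta$ is small and $0\le\delta\le\eta^2$. In Steps 2 and 3, all constants are independent of $\sigma$, $\mu$ and $\delta$.

**Step 2: the multiplier is bounded.** Taking $t=x_{k-1}$ in (18) shows that $|x_k-x_{k-1}|\le\eta|\lambda_k|$, and that $x$ moves against the sign of $\lambda_k$. If $\lambda_k\ge1$, then $t=x_-$ shows that either $x_k=x_-$ or $x_{k-1}-x_k\ge\eta/\bar h$.

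During a run of indices with $\lambda_k\ge1$, the iterate therefore reaches $x_-$ within $O(1/\eta)$ steps and stays there. The increments
$$\lambda_{k+1}-\lambda_k=\eta(2e_k-e_{k-1})$$
are always $O(\eta)$. They are negative once $x_k=x_{k-1}=x_-$, since $x_--1+2\delta<0$. Hence $\lambda_k$ is bounded above by a constant.

The same argument at $x_+$ bounds it below. Thus $\lambda_k,y_k=O(1)$, and $(x_k,y_k)$ moves by $O(\eta)$ in each step.

**Step 3: the energy stays positive.** Let $\mathcal E_k=\psi(x_k)+\frac12y_k^2$, so that $\mathcal E_0=E_0$. The system
$$h(x)\dot x=-y,\qquad\dot y=x-1\tag{20}$$
conserves $\psi(x)+\frac12y^2$. Its orbits with energy in $[E_0,E_1]$ are periodic. Their periods are bounded, and they stay a positive distance from $x=x_\pm$.

When $x_{k+1}$ is interior, (18) reads $h(x_{k+1})(x_{k+1}-x_k)=-\eta\lambda_{k+1}$. With (17), this is a step of length $\eta$ for (20), with local error $O(\eta^2)$. Suppose that $\mathcal E_k\in[E_0,E_1]$. By the discrete Gronwall inequality, the iterates remain interior and within $O(\eta)$ of the orbit through $(x_k,y_k)$ for one period $P$.

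For each such step $j$, Taylor's formula at $x_{j+1}$, (17) and $\delta\le\eta^2$ give
$$\psi(x_{j+1})-\psi(x_j)=-\eta\lambda_{j+1}(x_{j+1}-1)-\frac{\eta^2}2\,\frac{\psi''(x_j)\,y_j^2}{h(x_j)^2}+O(\eta^3),$$
$$\tfrac12y_{j+1}^2-\tfrac12y_j^2=\eta\lambda_{j+1}(x_{j+1}-1)-\frac{\eta^2}2(x_j-1)^2+O(\eta^3).$$
The first-order terms cancel. Summing over $k'=\lfloor P/\eta\rfloor$ steps, we obtain
$$\mathcal E_{k+k'}-\mathcal E_k=-\frac\eta2\oint\big(\psi''(x)\dot x^2+(x-1)^2\big)\,dt+O(\eta^2).$$

Now $\psi''=h+(x-1)h'$, and integration by parts gives
$$\oint(x-1)^2\,dt=\oint(x-1)\dot y\,dt=-\oint\dot xy\,dt=\oint h\dot x^2\,dt .$$
Also $h|\dot x|=\sqrt{2(\mathcal E_k-\psi)}$, and the orbit traverses its $x$-range twice. Consequently
$$\mathcal E_{k+k'}-\mathcal E_k=-\sqrt2\,\eta\,J(\mathcal E_k)+O(\eta^2)>0$$
for small $\eta$, uniformly over $\mathcal E_k\in[E_0,E_1]$. In between, the energy is at least $\mathcal E_k-O(\eta)$.

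If instead $\mathcal E_k>E_1$, then $\mathcal E_{k+1}\ge E_1-O(\eta)\ge E_0$. Induction over these two cases yields
$$\mathcal E_k\ge E_0/2\qquad\text{for all }k.\tag{21}$$

**Step 4: proof of (a).** Consider any bounded solution of (17), (18) with $v_k\equiv1$ that satisfies (21). Suppose that $x_k$ converges. Boundedness of $y_k$ forces the limit to be 1. Then (18) gives $\lambda_k\to0$, so $y_k\to0$ and $\mathcal E_k\to0$. This contradicts (21), and proves (a).

**Step 5: the remaining variables.** Fix $\sigma$ and $\mu$, with $\tau_0$ small enough that $\sigma\kappa^2\le\mu/3$. Let $S_k$ consist of the differences $Y_i^k-(0,1-\delta)^\top$ and the components $\Gamma_{1i}^k,\Gamma_{3i}^k$. It lies in the subspace $\Gamma_{31}+\Gamma_{32}=0$.

The updates of these variables are linear. They involve $X$ only through $v_k-(1-\delta)\in[0,\delta]$. Hence
$$S_{k+1}=QS_k+O(\delta),\qquad S_0=0,$$
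where $Q$ is a linear map of that subspace and does not depend on $\delta$.

The map $Q$ is the iteration obtained when both constraint sets are $\{1-\delta\}$. Theorem 5 applies to that problem, and gives $Y_i^k\to(0,1-\delta)^\top$ from every initial state. The optimality conditions for $Y_1$ and $Y_2$ then give
$$-(\Lambda_{11}^k,0)^\top+\Lambda_{31}^k-\Lambda_{32}^k\to0,\qquad-(0,\Lambda_{12}^k)^\top+\Lambda_{32}^k-\Lambda_{31}^k\to0 .$$
Adding them shows that $\Lambda_{11}^k,\Lambda_{12}^k\to0$. Since $\Lambda_{31}^k+\Lambda_{32}^k=0$, these two components also tend to zero.

Thus the powers of $Q$ tend to zero, and its spectral radius is less than one. For problem (9) we conclude that
$$\sup_k\big(\|S_k\|+|\Lambda_{12}^k|\big)\le c\,\delta,\tag{22}$$
with $c$ depending only on $\sigma$ and $\mu$.

**Step 6: proof of (b).** We claim that there is an integer $N$ such that, for all sufficiently small $\delta$, every $N$ consecutive indices contain one with $\lambda_k\ge1/N$.

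Otherwise there are values $\delta\to0$ and windows of lengths $N\to\infty$ on which $\lambda_k<1/N$. Shift the windows to the origin and take a diagonal subsequence, using Step 2. The limit is a bounded solution of (17), (18) with $v_k\equiv1$, which satisfies (21) and $\lambda_k\le0$. Its $x_k$ are nondecreasing and hence converge. This contradicts Step 4, and proves the claim.

Suppose that $\lambda_k\ge1/N$ and $v_k<1$. Taking $t=1$ in (19) and using (22) gives
$$\eta/N\le(\bar h+c/\mu)\,\delta,$$
which is false for small $\delta$. So $v_k=1$ at least once in every $N$ steps. Since always $v_k\ge1-\delta$, the averages satisfy
$$\liminf_K\ \bar v_K-(1-\delta)\ge\delta/N .$$

By (12) and (22), $\bar v_K-\bar Y_2^{v2,K}\to0$. Finally, $f(\bar z^K)\ge\frac12\big(\bar Y_2^{v2,K}-(1-\delta)\big)^2$. Therefore
$$\liminf_Kf(\bar z^K)\ge\frac{\delta^2}{2N^2}>0=f^* .\qquad\square$$
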